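# The Iteration Exponent of Homogeneous Path-Following for Nearly Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye's homogeneous and self-dual algorithm for the monotone linear complementarity problem (LCP) starts from an infeasible point and halves its complementarity gap every $O(\sqrt n)$ iterations. We show that the exponent $1/2$ does not extend to any class $P_*(\kappa)$ with $\kappa>0$. Consider algorithms that start at the all-one point, maintain Ye's equation $s=Mx+q\tau+\bar r\theta$, and move inside a 2-norm neighborhood along polynomial arcs of bounded degree. For fixed $0<\kappa\le 1/4$, we construct $P_*(\kappa)$ problems with real data, and with a solution of bounded average size, on which every such algorithm needs $\Omega(n^{1/2+c\kappa})$ iterations to halve the infeasibility. Here $c>0$ is an absolute constant. Conversely, for fixed $\kappa<1/4$ and solutions of bounded average size, $O(n^{1/(2-\log_2(1+4\kappa))})$ Newton steps suffice. Thus the worst-case exponent is $1/2+\Theta(\kappa)$ for small $\kappa$.

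**Key words:** Linear complementarity problem, homogeneous model, sufficient matrix, iteration lower bound.

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the problem $LCP(M,q)$ asks for a pair $(x,s)$ with

$$s=Mx+q,\qquad (x,s)\ge 0,\qquad x^Ts=0.$$

It has a feasible interior if the equation has a positive solution. We write $e$ for the all-one vector, $X$ for the diagonal matrix of $x$, and $\|\cdot\|$ for the 2-norm.

Let $\kappa\ge0$ and $K=1+4\kappa$. The matrix $M$ belongs to $P_*(\kappa)$ if, for every $d$, the products $g_i=d_i(Md)_i$ satisfy

$$\sum_{g_i<0}|g_i|\le K\sum_{g_i>0}g_i. \tag{1}$$

The monotone matrices form $P_*(0)$. These classes are due to Kojima, Megiddo, Noma, and Yoshise [5]. We use their result that, if $M\in P_*(\kappa)$ and the LCP has a feasible interior, then for each $\mu>0$ there is a unique positive feasible pair with $Xs=\mu e$, called a center. Applying (1) to the difference of two feasible pairs also gives

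$$x^Ts'+s^Tx'\le K\,(x^Ts+x'^Ts'). \tag{2}$$

Ye [10] carried the homogeneous and self-dual model of Ye, Todd, and Mizuno [11] over to the monotone LCP. He obtained the $\sqrt n$ factor of feasible-starting algorithms from an infeasible start, without a big-M. Andersen and Ye [2] gave a nonlinear homogeneous model for monotone problems.

For fixed $\kappa>0$, feasible-starting algorithms still have the factor $\sqrt n$. They are initialized by a big-M problem with $n$ artificial variables; see [5] and the recent work of Ma, Végh, and Vladu [6]. If the residual is kept on a single line, as in the homogeneous models, the bound of Potra and Sheng [8] has the factor $n$. It is natural to ask whether a suitable homogeneous model would restore $\sqrt n$. For path-following in a 2-norm neighborhood we show that it would not, and we find the order of the loss:

- For each $0<\kappa\le1/4$, halving the infeasibility can take $\Omega(n^{1/2+c\kappa})$ iterations.
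- This holds for every rule that controls the two artificial variables, and for higher-order steps of any fixed degree.
- The example uses Ye's own starting point. It has a feasible interior and a solution of bounded average size.
- For $\kappa<1/4$ and such solutions, a Newton algorithm halves the infeasibility in $O(n^{\gamma})$ iterations, where $\gamma=1/(2-\log_2K)=1/2+O(\kappa)$.

For lower bounds in linear programming, see Todd and Ye [9], Deza, Nematollahi, and Terlaky [4], and Allamigeon, Benchimol, Gaubert, and Joswig [1]. None of these exceeds the order $\sqrt n$ per constant-factor reduction. We borrow the use of repeated inequalities from [4], and the idea of bounding all trajectories in a neighborhood from [1].

## 2 Homogeneous path-following

Let $\bar r=e-Me-q$. For $0<\beta<1$, let $\mathcal N(\beta)$ be the set of all $(x,s,\tau,\theta)$ such that

$$s=Mx+q\tau+\bar r\theta,\qquad (x,s,\tau)>0,\qquad \|Xs-\mu e\|\le\beta\mu\ \text{ for some }\mu>0. \tag{3}$$

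The pair $(x,s)/\tau$ has residual $t\bar r$, where $t=\theta/\tau$. Thus $\mathcal N(\beta)$ is a neighborhood of the whole two-parameter surface of centers, studied for linear programming by Mizuno, Todd, and Ye [7].

A *run of order $p$* is a continuous curve in $\mathcal N(\beta)$ that starts at $(e,e,1,1)$ and consists of finitely many polynomial arcs of degree at most $p$. The arcs are its *iterations*.

**Theorem 1.** *There are absolute constants $c>0$ and $\rho\ge1$ such that, for $0<\kappa\le1/4$, $0<\beta<1$ and $n\ge n_0(\kappa,\beta)$, some $LCP(M,q)$ of order $n$ has the following properties.*

i. *$M\in P_*(\kappa)$, and $M+M^T$ has no positive entry.*

ii. *The problem has a feasible interior, and a solution with $q^Tx^*=0$ and $e^Tx^*+e^Ts^*\le\rho n$.*

iii. *Every run of order $p$ that reaches $\theta/\tau\le1/2$ has at least $n^{1/2+c\kappa}/p$ iterations.*

Some comments precede the proof. First, the model of [10] starts at $x^0=e$, $s^0=\sigma e$, with $\sigma=1+\max\{0,\max((M+M^T)e)\}$. By (i), $\sigma=1$ here.

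Second, (3) keeps only the first block row of that model. The remaining rows may be replaced by any others, linear or nonlinear, and $\mu$ and $t$ may go up as well as down. So the theorem also covers the model of [2], and infeasible-starting methods with $\tau\equiv1$.

Third, consider a direction with $Sd_x+Xd_s=\mu'e-Xs$, $\mu'\ge0$, and a step size $0\le\alpha\le2$. At the fraction $a$ of this step, the vector of products is

$$(1-a)^2Xs+a(1-a)\big[(2-\alpha)Xs+\alpha\mu'e\big]+a^2X^+s^+.$$

The last condition in (3) describes a convex cone of product vectors. Hence such a step lies in $\mathcal N(\beta)$ whenever its endpoints do.

Finally, the theorem counts iterations for one halving and is not stated in terms of the data length. It does not cover wide neighborhoods, or embeddings with many artificial variables.

The example is built from a system of linear inequalities whose right-hand side depends on $t$. We perturb some coefficients slightly, but only in the dual equations. Section 3 shows that this lets the curvature of the system grow by a factor $1+\Omega(\kappa)$ from each scale of $t$ to the next finer one. Section 4 uses the accumulated curvature to make one variable oscillate.

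## 3 A family of supporting planes

Fix an integer $k\ge1$. In this section all constants in $O(\cdot)$ are absolute. For $a,b\in[0,1]$, put $\Delta=|a-b|$ and let $l$ be the largest integer in $[0,k]$ with $4^l\Delta\le1$. Write

$$R_F=F(a)-F(b)-F'(b)(a-b),\qquad T_m=\int_b^a(a-t)m(t)\,dt.$$

Note that $R_F=T_{F''}$, and that $m\ge c$ implies $T_m\ge c\Delta^2/2$.

For $0\le i\le k$, a *wave of level $i$* is a $C^2$ function $W$ with $|W|+|W'|=O(2^{-i})$ and $W''=O(2^i)$. We say that a pair $(\Lambda,W)$ *yields $m$ at level $i$* if there is a $C^1$ function $G$ with $|G|+|G'|=O(2^{-i})$ such that, for all $a,b$,

$$R_G-\Lambda(b)R_W=\mathbf 1_{\{i\le l\}}\,T_m+O(2^{-|i-l|})\Delta^2. \tag{4}$$

We call $G$ the *height* of the pair. The left side of (4) measures how far the curve $(t,W(t),G(t))$ lies, at $t=a$, above the plane that is tangent to it at $t=b$ with slope $\Lambda(b)$ in the second coordinate.

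**Lemma 2.** *Let $W$ be a wave of level $i$. Let $\Lambda=O(1)$ and $\Lambda(a)-\Lambda(b)=O(\Delta^{1/2})$. Let $\bar\Lambda$ be Lipschitz, with $\Lambda-\bar\Lambda=O(2^{-i})$ and $\bar\Lambda'=O(2^i)$, and put*

$$\bar m=\bar\Lambda'W'-(\Lambda-\bar\Lambda)W''. \tag{5}$$

i. *If $m$ is bounded and $\int_0^t(m-\bar m)=O(4^{-i})$ for all $t\in[0,1]$, then $(\Lambda,W)$ yields $m$ at level $i$.*

ii. *Every such pair $(\Lambda,W)$ yields some $m=O(1)$ at level $i$.*

**Proof.** Define $G$ by $G(0)=0$ and $G'=\bar\Lambda W'+\int_0^t(m-\bar m)$. Then $G'=O(2^{-i})$, and $G''=\Lambda W''+m$ almost everywhere. So the left side of (4) equals

$$T_m+T_{(\Lambda-\Lambda(b))W''}=T_m+O(2^i\Delta^{1/2})\Delta^2.$$

This proves (4) for $i\le l$.

If $i>l$, then $\Delta^{1/2}>2^{-l-1}\ge2^{-i}$. The function $F=G-\Lambda(b)W$ then has $F'=O(2^{-i}\Delta^{1/2})$ between $a$ and $b$. Hence $R_F=O(2^{-i}\Delta^{3/2})=O(2^{l-i})\Delta^2$, which proves (i).

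For (ii), let $\bar\Lambda$ interpolate $\Lambda$ linearly on the grid of spacing $4^{-i}$, and take $m=\bar m$. □

Our slopes come from the Weierstrass function

$$\lambda(t)=2+\sum_{i\ge0}2^{-i}\sin 4^it.$$

It satisfies $0\le\lambda\le4$ and $\lambda(a)-\lambda(b)=O(\Delta^{1/2})$. Its partial sum $\lambda_i$, through the index $i$, satisfies $|\lambda-\lambda_i|\le2^{-i}$ and $|\lambda_i'|\le2^{i+1}$.

From now on, $\alpha=(j,\phi)$ ranges over $0\le j\le k$ and $\phi\in\{0,\pi/2,\pi,3\pi/2\}$. Put

$$f_\alpha(z)=2^{-j}\big(\sin(2^jz+\phi)-\sin\phi\big).$$

Then $f_\alpha(0)=0$, $|f_\alpha'|\le1$, and $\sum_\phi f_{(j,\phi)}=0$.

**Lemma 3.** *There are an absolute constant $c_0>0$, waves $W_i$ of level $i$ for $1\le i\le k$, and waves $W_\alpha$ of level $j$, such that:*

i. *$(\lambda,W_i)$ yields $1/2$ at level $i$;*

ii. *$(\lambda,W_\alpha)$ yields $0$ at level $j$;*

iii. *$(f_\alpha(\lambda),W_\alpha)$ yields a function $m_\alpha$ at level $j$, and $\sum_\phi m_{(j,\phi)}\ge c_0$ everywhere.*

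**Proof.** We use three classical facts about $2\pi$-periodic functions.

- A trigonometric polynomial $g$ of degree $d$ has $\|g'\|_\infty\le d\|g\|_\infty$ (Bernstein; see [12]).
- A continuous $g$ with no frequency in $(-d,d)$ has a primitive bounded by $\pi\|g\|_\infty/(2d)$ (Bohr [3]).
- The Fejér mean of degree $d$ does not increase the maximum norm. It approximates a function with Hölder-$\frac12$ constant $H$ within $O(Hd^{-1/2})$ [12].

Let $g$ be a trigonometric polynomial of degree at most $4^i/2$ with $|g|\le2$. Then $W=8^{-i}g\sin4^it$ is a wave of level $i$. Its frequencies have absolute values between $4^i/2$ and $3\cdot4^i/2$. Consider

$$\bar m=\lambda_i'W'-(\lambda-\lambda_i)W''=O(1).$$

The term of $\lambda$ with index $i$ contributes

$$\tfrac12g+\tfrac12\big(g\cos(2\cdot4^it)+4^{-i}g'\sin(2\cdot4^it)\big).$$

All other terms contribute frequencies of absolute value at least $4^{i-1}$. By Bohr's inequality,

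$$\int_I(\bar m-g/2)=O(4^{-i})\quad\text{for every interval }I. \tag{6}$$

Taking $g=1$ and applying Lemma 2 proves (i).

Next let $i=j+J$, where the integer $J\ge1$ is chosen below. Until then, constants do not depend on $J$. Put $E=\exp(\mathrm i\,2^j\lambda)$, and let $F$ be its Fejér mean of degree $4^i/2$. Then $|F|\le1$ and $F-E=O(2^{-J})$. Define

$$g_\alpha(t)=\mathrm{Re}\Big[\exp(\mathrm i\phi)\big(F(t)-F(t+\pi4^{-j})\big)\Big],\qquad W_\alpha=8^{-i}g_\alpha\sin4^it.$$

Let $\bar m_\alpha$ be the corresponding function $\bar m$. The integral of $g_\alpha$ over any interval is $O(4^{-j})$. By (6), the same holds for $\bar m_\alpha$.

Let $\hat m_\alpha$ be the expression (5) for $\Lambda=f_\alpha(\lambda)$, $\bar\Lambda=f_\alpha(\lambda_i)$ and $W=W_\alpha$. Since $|f_\alpha''|\le2^j$,

$$\hat m_\alpha=f_\alpha'(\lambda)\,\bar m_\alpha+O(2^{-J}).$$

Take an interval $I$ of length $4\pi4^{-j}$ and cut it into $2^J$ equal pieces. On each piece, $f_\alpha'(\lambda)$ varies by $O(2^{-J/2})$, and by (6) the mean of $\bar m_\alpha-g_\alpha/2$ is $O(2^{-J})$. Hence the means of $\hat m_\alpha$ and $f_\alpha'(\lambda)g_\alpha/2$ over $I$ differ by $O(2^{-J/2})$.

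Since $f_\alpha'(\lambda)=\mathrm{Re}[\exp(\mathrm i\phi)E]$, we have

$$\tfrac12\sum_\phi f_\alpha'(\lambda)g_\alpha=1-\cos\Theta+O(2^{-J}),\qquad \Theta(t)=2^j\big(\lambda(t+\pi4^{-j})-\lambda(t)\big).$$

The terms of $\lambda$ with index above $j$ cancel in $\Theta$. The term with index $j$ gives $-2\sin4^jt$. The remaining terms contribute at most $\pi4^j/7<4^j/2$ to $|\Theta'|$.

The interval $I$ contains a subinterval of length $2\cdot4^{-j}$ on which $\cos4^jt\ge1/2$. There $4^j/2\le-\Theta'\le5\cdot4^j/2$, so $\Theta$ sweeps an interval of length at least $1$ at speed $O(4^j)$. Therefore the mean of $1-\cos\Theta$ over $I$ is at least an absolute constant $2c_0>0$. Fix $J$ so large that the mean of $\sum_\phi\hat m_\alpha$ over every such $I$ is at least $c_0$.

Now $J$ is an absolute constant, so $W_\alpha$ and both choices of $\bar\Lambda$ meet the hypotheses of Lemma 2 at level $j$. Taking $m=0$ gives (ii). For (iii), tile the line by intervals $I$ as above, and let $m_\alpha$ equal the mean of $\hat m_\alpha$ on each. Then $\int_0^t(m_\alpha-\hat m_\alpha)=O(4^{-j})$, and Lemma 2 applies. □

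We now combine the waves. Define the perturbed slopes by

$$\psi_\alpha(z)=z-\tfrac\kappa2\big(z+f_\alpha(z)\big).$$

**Theorem 4.** *There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Let $0<\kappa\le1/4$, $0<\delta\le c_1\kappa$ and $\eta=c_2\kappa$. Then there are $C^1$ functions $U_\alpha,G_\alpha,G_0$ on $[0,1]$ such that:*

i. *the maximum norms of all these functions and of their derivatives have sum $O(1)$;*

ii. *$S_\alpha:=R_{G_\alpha}-\lambda(b)R_{U_\alpha}\ge0$;*

iii. *with $\Lambda_\alpha=\psi_\alpha(\lambda)/(1-\delta G_\alpha)$,*

$$S_0:=R_{G_0}+\sum_\alpha\Lambda_\alpha(b)R_{U_\alpha}\ge4^{\eta l}\Delta^2.$$

**Proof.** Put $\Gamma_j=4^{\eta j}$ and $P_{ij}=r^{|i-j|}$. The constants $r\in[3/4,1)$ and $Q\ge1$ are chosen below. Let

$$U_\alpha=\Gamma_j\Big(W_\alpha+Q\sum_{i=1}^k(P_{ij}-P_{i-1,j})W_i\Big).$$

Let $G_\alpha$ be the same combination of the heights from Lemma 3 (i) and (ii), plus $\Gamma_jQP_{0j}t^2/4$. We have

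$$|P_{ij}-P_{i-1,j}|\le2(1-r)P_{ij},\qquad \sum_iP_{ij}2^{-|i-l|}\le5P_{lj},\qquad 2^{-|j-l|}\le P_{lj}.$$

The main terms in (4) telescope. With constants independent of $r$ and $Q$, we get

$$S_\alpha=\Gamma_jP_{lj}\Delta^2\Big(\frac Q4+O(Q(1-r))+O(1)\Big).$$

Fix $r$ close enough to $1$, and then $Q$ large enough. Then

$$0\le S_\alpha\le O(\Gamma_jP_{lj})\Delta^2, \tag{7}$$

which proves (ii).

Take $c_2$ so small that $4^\eta\le r^{-1/2}$. Then

$$\sum_j\Gamma_jP_{ij}=O(\Gamma_i),\qquad \sum_i\Gamma_i2^{-|i-l|}=O(\Gamma_l). \tag{8}$$

So the absolute coefficients of all waves of level $i$, in all the $U_\alpha$ together, have sum $O(\Gamma_i)$. Since $\sum_i\Gamma_i2^{-i}=O(1)$, this gives (i) for the $U_\alpha$ and $G_\alpha$.

For small $c_1$, we can therefore write

$$\Lambda_\alpha=(1-\tfrac\kappa2)\lambda-\tfrac\kappa2f_\alpha(\lambda)+\delta\,\Xi_\alpha,\qquad \Xi_\alpha=\frac{\psi_\alpha(\lambda)G_\alpha}{1-\delta G_\alpha},$$

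where $\Xi_\alpha=O(1)$ and $\Xi_\alpha(a)-\Xi_\alpha(b)=O(\Delta^{1/2})$. We let $G_0$ be $Zt^2$ plus one part for each of the three terms.

The first part is $-(1-\kappa/2)\sum_\alpha G_\alpha$. Together with the first term, it contributes $-(1-\kappa/2)\sum_\alpha S_\alpha$ to $S_0$. By (7) and (8), this is at least $-O(\Gamma_l)\Delta^2$.

In the second term the waves $W_i$ drop out, because their coefficients do not depend on $\phi$ and $\sum_\phi f_{(j,\phi)}=0$. The second part is the sum of the heights from Lemma 3 (iii), with weights $\kappa\Gamma_j/2$. The contribution to $S_0$ is at least

$$\Big(\frac{\kappa c_0}4\sum_{j\le l}\Gamma_j-O(\Gamma_l)\Big)\Delta^2.$$

For the third part, apply Lemma 2 (ii) to $\Xi_\alpha$ and each wave in $U_\alpha$. Add the heights with the coefficients of the waves, and multiply by $-\delta$. By (8), the contribution is $O(\delta)\sum_{j\le l}\Gamma_j\Delta^2$.

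Thus, for an absolute constant $C$ independent of $Z$,

$$S_0\ge\Big(Z+\big(\tfrac14\kappa c_0-C\delta\big)\sum_{j\le l}\Gamma_j-C\Gamma_l\Big)\Delta^2.$$

Take $Z=C+1$, $c_1\le c_0/(8C)$ and $c_2\le c_0/(24Z)$. Since $\sum_{j\le l}\Gamma_j\ge(\Gamma_l-1)/(3\eta)$, the bracket is at least $Z+Z(\Gamma_l-1)-C\Gamma_l=\Gamma_l$. This proves (iii). The bound (i) for $G_0$ follows as it did for the $G_\alpha$. □

## 4 A hard LCP

Let $k$ be large, $N=16^k$ and $w=kN^2$. Apply Theorem 4 with $\delta=c_3\kappa$, where $c_3\le c_1$ is a small absolute constant. We use a vector $y$ of variables $u_\alpha,v,h_\alpha,h_0,h_1$. With $\Psi(v)=\log(v(3-v^2)/2)$, define a reference curve $y^*(t)$, $0\le t\le1$, by

$$u_\alpha^*=1+\delta U_\alpha,\qquad v^*=1+\delta\,4^{\eta k/2-k}\sin4^kt,$$

$$h_\alpha^*=1-\delta G_\alpha,\qquad h_0^*=\exp(-V),\qquad h_1^*=3-(v^*)^2,$$

where $V=\delta G_0+\Psi(v^*)$.

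Let $\mathcal T$ consist of $t=1$ and the points of $[1/2,1]$ where $\sin4^kt=\pm1$. For $b\in\mathcal T$, abbreviate

$$D_{\alpha b}=u_\alpha-u_\alpha^*(b)-\delta U_\alpha'(b)(t-b).$$

Consider the following inequalities, all affine in $(y,t)$.

(a) $h_\alpha\ge0$, $h_0\ge0$, $h_1\ge0$ and $v\ge0$, each repeated $w$ times.

(b) $0\le u_\alpha\le2$ and $v\le2$.

(c) For all $\alpha$ and all $b\in\mathcal T$,
$$h_\alpha\le h_\alpha^*(b)-\delta G_\alpha'(b)(t-b)-\lambda(b)D_{\alpha b}.$$

(d) For all $b\in\mathcal T$,
$$h_0\le h_0^*(b)\Big[1-\delta G_0'(b)(t-b)+\sum_\alpha\Lambda_\alpha(b)D_{\alpha b}-\Psi'(v^*(b))\big(v-v^*(b)\big)\Big].$$

(e) $h_1\le3-2zv+z^2$ for $z=0,1/N,2/N,\dots,2$.

Groups (b)–(e) contain $O(N)$ inequalities, and the total number is $n_k=\Theta(k^2N^2)$. Given $n$, take the largest $k$ with $n_k\le n$, and add $n-n_k$ copies of the trivial inequality $1\ge0$. Then $n=\Theta(k^2N^2)$.

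Denote the slack of inequality $i$ by $\xi_i$, and its gradient in $y$ by the row vector $A_i$. Let $B_i=A_i$, except that in (c) the coefficient $-\lambda(b)$ of $u_\alpha$ is replaced by $-\psi_\alpha(\lambda(b))$. Call a vector of multipliers $\zeta\in R^n$ *balanced* if $\sum_i\zeta_iB_i=0$.

**Lemma 5.**

i. *For each $t\in[0,1]$, the slacks $\xi^*(t)$ of $y^*(t)$ are nonnegative and $O(1)$. Those in (a) and (b) are at least $1/2$.*

ii. *For each $b\in\mathcal T$ there is a balanced $\zeta^*\ge0$ such that $\xi_i^*(b)\zeta_i^*=1$ in (a), and the other products have sum at most $k$.*

**Proof.** Let $t=a$. The claims for (a), (b) and (e) are immediate for small $c_3$. The upper bounds in (c) and (d) follow from Theorem 4 (i). The slack in (c) is $\delta S_\alpha\ge0$.

For (d), note that

$$|v^*(a)-v^*(b)|^2\le\delta^24^{\eta k}\min\{\Delta^2,4^{1-2k}\}\le64\,\delta^24^{\eta l}\Delta^2.$$

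Put $D=V(a)-V(b)$. Then $|D|\le1$ and $D^2=O(\delta^24^{\eta l}\Delta^2)$. The bracket in (d) equals

$$1-D+\delta S_0+O\big(|v^*(a)-v^*(b)|^2\big).$$

By Theorem 4 (iii), for small $c_3$ this is at least $1-D+D^2\ge\exp(-D)$. Hence (d) holds, and (i) is proved.

For (ii), evaluate everything at $t=b$. Put $\zeta_i^*=1/\xi_i^*$ in (a). The inequalities in (c) and (d) with index $b$ are tight; give them the multipliers $w/h_\alpha^*$ and $w/h_0^*$. In (e), divide the amount $w/h_1^*$ between the two values of $z$ next to $v^*$, so that their weighted mean is $v^*$. These two products have sum at most $w/N^2=k$. Set all other multipliers to zero.

The balance equations for $h_\alpha,h_0,h_1$ clearly hold. Those for $u_\alpha$ and $v$ read

$$-\frac{w\,\psi_\alpha(\lambda)}{h_\alpha^*}+w\Lambda_\alpha=0,\qquad \frac w{v^*}-w\Psi'(v^*)-\frac{2wv^*}{h_1^*}=0.$$

They hold by the definitions of $\Lambda_\alpha$ and $\Psi$. □

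To obtain the standard form, set aside one nonnegativity constraint for each variable. Write the remaining slacks as $Ay+q^0+tq^1$, and let $B$ consist of the corresponding rows $B_i$. Put

$$M=\begin{pmatrix}0&-B^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\q^0\end{pmatrix},\qquad \hat r=\begin{pmatrix}0\\q^1\end{pmatrix}.$$

Here $x$ consists of $y$ and the multipliers of the remaining inequalities. The first block of $s$ holds the multipliers of the constraints set aside. Thus the solutions of $s=Mx+q+t\hat r$ are exactly the pairs of a slack vector $\xi$ at $t$ and a balanced vector $\zeta$. The complementary products are $\xi_i\zeta_i$. A final diagonal scaling is made in the proof.

We now prove Theorem 1.

**Proof of (i).** The function $\chi_\alpha(z)=\psi_\alpha(z)-z$ is $\kappa$-Lipschitz, vanishes at $0$, and is nonpositive for $z\ge0$. Every nonzero entry of $M+M^T$ has the form $\chi_\alpha(\lambda(b))$, so none is positive.

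The products in (1) are $g_i=\zeta_iA_iy$, where $y$ is arbitrary and $\zeta$ is balanced, with any signs. Hence

$$\sum_ig_i=\sum_i\zeta_i(A_i-B_i)y=\sum_\alpha u_\alpha\sum_{b\in\mathcal T}\zeta_{\alpha b}\,\chi_\alpha(\lambda(b)),$$

where $\zeta_{\alpha b}$ are the multipliers of (c).

Fix $\alpha$ with $u_\alpha\ne0$, and put $z=-h_\alpha/u_\alpha$. Let $I_\alpha$ index the copies of $h_\alpha\ge0$. Balance for $h_\alpha$ gives $\sum_b\zeta_{\alpha b}=\sum_{i\in I_\alpha}\zeta_i$. So the term with index $\alpha$ equals

$$\sum_b\zeta_{\alpha b}\,u_\alpha\big(\chi_\alpha(\lambda(b))-\chi_\alpha(z)\big)+\sum_{i\in I_\alpha}\zeta_i\,u_\alpha\chi_\alpha(z).$$

Its absolute value is at most

$$\kappa\sum_b|\zeta_{\alpha b}|\,|h_\alpha+\lambda(b)u_\alpha|+\kappa\sum_{i\in I_\alpha}|\zeta_i|\,|h_\alpha|.$$

These summands are distinct terms $\kappa|g_i|$. Therefore $|\sum g_i|\le\kappa\sum|g_i|$, which gives (1) with the constant $(1+\kappa)/(1-\kappa)\le K$.

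**Proof of (ii).** For each $t\in[0,1]$, halving $h_\alpha^*,h_0^*,h_1^*$ makes all slacks positive. A positive balanced vector also exists. Give multiplier $1$ to the inequalities outside (a) and (b). Then balance the $h$-variables by (a), and $u_\alpha$ and $v$ by their two-sided bounds.

So the problem has a feasible interior, and at $t=1$ there is a center $(x^0,s^0)$ with $X^0s^0=e$. Replace $(M,q,\hat r)$ by $(X^0MX^0,X^0q,X^0\hat r)$. This scaling preserves (i) and all complementary products. It moves the center to $(e,e)$, so that $\hat r$ becomes $\bar r$. We continue to describe points by their unscaled $y,\xi,\zeta$.

The pair $\xi=\xi^*(0)$, $\zeta=0$ is a solution with $q^Tx^*=0$. After scaling,

$$e^Tx^*+e^Ts^*=\sum_i\xi_i^*(0)\,\zeta_i^0,$$

where $\zeta^0$ denotes the multipliers of the center.

Apply (2) to the center and the pair of Lemma 5 at $b=1$. This gives $\sum_i\xi_i^*(1)\zeta_i^0=O(n)$. So the multipliers $\zeta_i^0$ of (a), (b) and the trivial inequalities have sum $O(n)$. By balance for the $h$-variables, the same holds for (c), (d) and (e). Since $\xi_i^*(0)=O(1)$, (ii) follows.

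**Proof of (iii).** Take a point of $\mathcal N(\beta)$ and divide it by $\tau$. We get a vector $y$, its positive slacks $\xi$ at $t=\theta/\tau$, and a positive balanced vector $\zeta$. Balance is preserved by scalar multiples, so we may assume

$$\xi_i\zeta_i=1+\varepsilon_i,\qquad \|\varepsilon\|\le\beta.$$

This is why changing $\mu$ cannot help. We prove two claims for large $k$.

*Claim 1: if $t=b\in\mathcal T$, then $v=v^*(b)+O(4^{-k})$.*

Apply (1) to $g_i=(\xi_i-\xi_i^*)(\zeta_i-\zeta_i^*)$, using the pair of Lemma 5. The trivial inequalities have $g_i=0$. In (b)–(e), we have $g_i\le\xi_i\zeta_i+\xi_i^*\zeta_i^*$, so the positive terms there have sum $O(N)$. In (a), with $\omega=\xi_i/\xi_i^*$,

$$g_i=(\omega-1)(1+\varepsilon_i-\omega)/\omega.$$

This is positive only for $\omega$ between $1$ and $1+\varepsilon_i$, and then it is at most $\varepsilon_i^2/(1-\beta)$. Hence $\sum|g_i|=O(N)$.

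The $w$ copies of $v\ge0$ share the ratio $\omega=v/v^*(b)$, and at least half of them have $|\varepsilon_i|\le2/\sqrt w$. If $|\omega-1|\ge4/\sqrt w$, each of these has $g_i\le-(\omega-1)^2/(2\omega)$. In either case $(\omega-1)^2/\omega=O(N/w)=O(16^{-k})$, which proves the claim.

*Claim 2: for any $t$, the quantity $H=3-v^2-h_1$ is positive when $Nv$ is an integer, and negative when $Nv+1/2$ is an integer.*

We have $0<v<2$, and the slacks in (e) are $H+(v-z)^2$. This gives the first assertion. Suppose that $Nv+1/2$ is an integer and $H\ge0$. Then the multipliers of (e) have sum at most

$$2\sum_z(v-z)^{-2}\le2\pi^2N^2.$$

By balance, this sum equals that of the multipliers of $h_1\ge0$. Since $h_1<3$, the latter is at least $(1-\beta)kN^2/3$. For large $k$ this is a contradiction.

Now consider a run that reaches $t\le1/2$. It passes through the values in $\mathcal T$ in decreasing order of first visit. Put $a_k=\delta4^{\eta k/2-k}$. By Claim 1, for large $k$ the variable $v$ changes by at least $a_k$ between consecutive extrema of $\sin4^kt$. By Claim 2, $H$ changes sign at least $2Na_k-2$ times on each such stretch. There are at least $4^k/(2\pi)-2$ stretches. So, for large $k$, the run contains a sequence of at least

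$$\tfrac14\,4^kNa_k=\tfrac14\,\delta N^{1+\eta/4}$$

points at which $H$ has strictly alternating signs.

On one arc, $\tau^2H$ is a polynomial of degree at most $2p$. Hence an arc contains at most $2p+1\le3p$ of these points. Since $n=\Theta(N^2\log^2N)$, there are at least $n^{1/2+\eta/9}/p$ arcs for large $n$. This proves (iii) with $c=c_2/9$. □

## 5 An upper bound on the exponent

We now show that the dependence on $\kappa$ in Theorem 1 has the right order. Keep $\tau=1$, and denote by $z(t,\mu)$ the center with residual $t\bar r$ and products $\mu$. From a point $z=(x,s)$ with residual $t\bar r$, the Newton step toward $(t',\mu')$ solves

$$d_s-Md_x=(t'-t)\bar r,\qquad Sd_x+Xd_s=\mu'e-Xs.$$

The step is *accepted* if $z^+=z+d$ is positive and $\|X^+s^+-\mu'e\|\le\beta\mu'$.

The algorithm starts at $(e,e)$ with $t=\mu=1$ and works in rounds. A round first crosses the interval $[t/2,t]$ with $\mu$ fixed. To cross an interval, it tries one step to the lower endpoint. If that step is not accepted, it crosses the two halves in turn by the same rule. The round then halves $\mu$ in $O(\sqrt n/\beta)$ steps, each reducing $\mu$ by a fraction of at most $\beta/\sqrt n$.

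**Theorem 6.** *Let $M\in P_*(\kappa)$ with $0\le\kappa<1/4$. Suppose that $LCP(M,q)$ has a solution with $e^Tx^*+e^Ts^*\le\rho n$, where $\rho\ge1$. Let $0<\beta\le\beta_0$, where $\beta_0$ is a small absolute constant. Then:*

i. *the accepted steps form a run of order $1$ in $\mathcal N(\beta)$, and each round halves $t$ and $\mu$;*

ii. *each round solves at most $C(\kappa,\beta)(\rho n)^\gamma$ Newton systems, where*

$$\gamma=\frac1{2-\log_2(1+4\kappa)}=\frac12+\frac{\kappa}{\ln2}+O(\kappa^2).$$

**Proof.** Here $K<2$. Put $z^*=(x^*,s^*)$. For $0<t\le1$, the point $\hat z=t(e,e)+(1-t)z^*$ is positive and has residual $t\bar r$. So all the centers exist.

We begin with the usual Newton estimates. Distances are measured by the 2-norm of componentwise relative differences.

Suppose that $z>0$ has residual $t\bar r$ and $x_is_i=\mu(1+\varepsilon_i)$, with $\|\varepsilon\|\le2\beta$. Let $(a,b)$ be its relative deviation from $z(t,\mu)$, so that $(1+a_i)(1+b_i)=1+\varepsilon_i$. If $a_ib_i>0$, then $a_ib_i\le\varepsilon_i^2$. By (1), $\sum|a_ib_i|=O(\beta^2)$. Since $a_i+b_i=\varepsilon_i-a_ib_i$, the point $z$ is within $O(\beta)$ of the center.

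Next suppose that the current iterate $z$ is within $O(\beta)$ of the target center $z'$. Put $a=X^{-1}(x^+-x')$ and $b=S^{-1}(s^+-s')$. The Newton equation gives

$$a_i+b_i=\frac{(x_i'-x_i)(s_i'-s_i)}{x_is_i},$$

so $\|a+b\|=O(\beta^2)$. Also $a_ib_i\le(a_i+b_i)^2/4$, and (1) applies to the products $x_is_ia_ib_i$. Thus $\|(a,b)\|=O(\|a+b\|)=O(\beta^2)$, and the step is accepted if $\beta_0$ is small. The same estimate with a zero right-hand side shows that the Newton system is nonsingular.

In particular, all steps that reduce $\mu$ are accepted. Accepted steps stay in $\mathcal N(\beta)$, by the third comment in Section 2.

It remains to count the trials at fixed $\mu$. For an interval $I$ whose endpoints have centers $z$ and $z'$, put

$$E_i(I)=-\frac{(x_i-x_i')(s_i-s_i')}\mu=\frac{x_i}{x_i'}+\frac{x_i'}{x_i}-2\ge0,\qquad E(I)=\sum_iE_i(I).$$

If $E(I)\le\beta^2$, the two centers are within $O(\beta)$, so the trial on $I$ is accepted.

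Let $I_1,I_2$ be the halves of $I$, and let $z''$ be the center at the midpoint. The vector $d=z-2z''+z'$ satisfies $d_s=Md_x$, and its products are

$$\mu\big(E_i(I)-2E_i(I_1)-2E_i(I_2)\big).$$

Their positive parts have sum at most $\mu E(I)$. So (1) gives

$$E(I_1)+E(I_2)\le\frac K2\,E(I). \tag{9}$$

Now we bound $E$ on the first interval of a round. Write $\langle z,z'\rangle=x^Ts'+s^Tx'$, and let $z=z(t,t)$ and $z'=z(t/2,t)$. We have $\hat x^T\hat s\le\rho nt$. For $t\le1/2$, (2) gives

$$\langle z,z^*\rangle\le2\langle z,\hat z\rangle\le8\rho nt.$$

For $t=1$, the bound $\langle z,z^*\rangle\le8\rho nt$ holds by assumption. The point $\bar z=(z+z^*)/2$ has the same residual as $z'$, and $\bar x^T\bar s\le3\rho nt$. By (2) again, $\langle z,z'\rangle\le2\langle\bar z,z'\rangle\le16\rho nt$. Hence $E([t/2,t])\le16\rho n$.

Put $Q=16\rho n/\beta^2$. By (9), the number of rejected intervals at depth $j$ of the bisection is at most

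$$\min\{2^j,\ (K/2)^jQ\}.$$

The two bounds meet where $2^j=Q^\gamma$. Summing the two geometric series gives $O(Q^\gamma/(2-K))$ rejections. Each rejection causes two more trials, which proves the theorem. □

The algorithm needs neither $\kappa$ nor $\rho$ as input. For $\kappa=0$ it has the exponent $1/2$, and for $\kappa<1/4$ its exponent is below the exponent $1$ in [8].

Theorems 1 and 6 concern the same problems and the same class of runs. For fixed small $\kappa>0$, they show that the worst-case number of iterations needed to halve the infeasibility is $n^{1/2+\Theta(\kappa)}$. We have not determined the coefficient of $\kappa$: as $\kappa\to0$, it lies between the constant $c$ of Theorem 1 and $1/\ln2$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* **2** (2018) 140-178.

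[2] E. D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," *Mathematical Programming* **84** (1999) 375-399.

[3] H. Bohr, "Ein allgemeiner Satz über die Integration eines trigonometrischen Polynoms," *Prace Matematyczno-Fizyczne* **43** (1935) 273-288.

[4] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* **113** (2008) 1-14.

[5] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin (1991).

[6] H. Ma, L. A. Végh, and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815 (2026).

[7] S. Mizuno, M. J. Todd, and Y. Ye, "A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming," *Mathematics of Operations Research* **20** (1995) 135-162.

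[8] F. A. Potra and R. Sheng, "Predictor-corrector algorithm for solving $P_*(\kappa)$-matrix LCP from arbitrary positive starting points," *Mathematical Programming* **76** (1997) 223-244.

[9] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* **62** (1996) 233-252.

[10] Y. Ye, "On homogeneous and self-dual algorithms for LCP," *Mathematical Programming* **76** (1997) 211-221.

[11] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* **19** (1994) 53-67.

[12] A. Zygmund, *Trigonometric Series*, second edition, Cambridge University Press, Cambridge (1959).
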